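\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the convergence rates of Gibbs measures\\ with degenerate minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Bras's theorem on the rate at which the measure with density proportional to $e^{-f/t}$ concentrates at a degenerate minimum of $f$ as $t\to0$. The theorem rests on an anisotropic expansion of $f$, originally obtained by one argument for each of the orders $2$, $4$, $6$, $8$ and by a fifth argument for the higher orders. We treat all orders together by bounding $f$ by the sum of its reflections. The special role of the order $8$ comes from the inequality $1/j+j/4\ge1$. The single well and multiple well theorems then follow by dominated convergence, and the rescaled laws converge in total variation.
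\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ attain its minimum $0$ at a single point $x^\star$, and let $\pi_t$ be the probability measure with density proportional to $e^{-f/t}$. Under mild assumptions $\pi_t$ concentrates at $x^\star$ as $t\to0$, on the scale $t^{1/2}$ if the Hessian at $x^\star$ is invertible \cite{hwang}. A singular Hessian calls for different scales in different directions. Athreya and Hwang \cite{athreya} find the rescaled limit law, under a domination condition, when exponents $\alpha_1,\ldots,\alpha_d$ and a limit
\begin{equation}\label{eq:intro}
\frac1t\, f\big(x^\star+(t^{\alpha_1}h_1,\ldots,t^{\alpha_d}h_d)\big)\underset{t\to0}{\longrightarrow} g(h)
\end{equation}
are given. The recent and more general framework of \cite{ievlev} also takes such a limit as an input.

Bras \cite{bras} constructs the exponents, the function $g$ and a suitable orthonormal basis from the derivatives of $f$ at a strict polynomial minimum of order $2p$. He proves that \eqref{eq:intro} always holds in this basis if $p\le4$, and that it holds for $p\ge5$ if certain even Taylor terms vanish. He deduces the rate of convergence of $\pi_t$, which is used in \cite{braspages} to study simulated annealing. The difficulty is to show that the Taylor terms which would blow up in \eqref{eq:intro} are absent. For $p\le 4$, his proof goes through the orders one after the other, lists the offending terms and removes them in turn. For $p\ge5$, it extracts an extremal term by induction on the variables and shows that this term is even. We know of no other proof.

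\medskip

Our purpose is to replace all these arguments by two inequalities. Take $x^\star=0$. Since $f$ is non-negative,
\[
0\le f(x)\le\sum_\sigma f(x^\sigma),
\]
where the $x^\sigma$ are obtained from $x$ by changing the signs of blocks of coordinates. Only even Taylor terms survive on the right. If they do not blow up under the scaling, then neither does $f$, and no other term has to be examined. Next, an even term either vanishes by the very choice of the basis, or belongs to $g$, or scales like $t^w$ with
\[
w\ge\frac1j+\frac jp\ge\frac2{\sqrt p}
\]
for some integer $j\ge 1$. This is at least $1$ when $p\le4$. The resulting proof has no induction and no list of terms, and uniform convergence needs no separate argument. For the Gibbs measures we use dominated convergence directly, without an auxiliary potential or the theorems of \cite{athreya}.

\medskip

The statements and the construction of the basis are due to Bras. So is the observation that even terms are the obstruction and first cause trouble at order $10$ \cite[Section 4.8]{bras}. The principle that the even Taylor terms of a non-negative function control the odd ones is classical: it is used by Fefferman and Phong \cite{fefferman}, and \cite{macdonald} develops it by cancelling odd terms in weighted sums of Taylor expansions. A related fact is that the Newton polytope of a non-negative polynomial has even vertices \cite{reznick}; see \cite{vasilev,sekiguchi} for Newton diagrams at a minimum. Our last step is the usual Laplace method with anisotropic dilations, as in \cite{athreya} and \cite[Lemmas 2.2 and 3.1]{ievlev}. What we contribute is the reduction of Bras's expansion to the two inequalities above. The proofs rely on none of the works just cited.

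\medskip

Section \ref{sec:notations} fixes the notations and Section \ref{sec:gibbs} states the results on Gibbs measures. In Section \ref{sec:expansion} we state and prove the expansion of $f$. In Section \ref{sec:proofs} we deduce the results of Section \ref{sec:gibbs} from it.

\section{Definitions and notations}\label{sec:notations}

We write $(e_1,\ldots,e_d)$ for the canonical basis of $\R^d$, $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,r)$ for the open ball and $\lambda_d$ for the Lebesgue measure. For $t>0$ and $\alpha,h\in\R^d$, we set
\[
t^\alpha\ast h:=(t^{\alpha_1}h_1,\ldots,t^{\alpha_d}h_d),\qquad |\alpha|:=\alpha_1+\cdots+\alpha_d .
\]
A function $g$ is \emph{coercive} if $g(h)\to+\infty$ as $\|h\|\to\infty$. It is \emph{constant in its $n$-th variable} if $g(h+se_n)=g(h)$ for all $h\in\R^d$ and $s\in\R$. If $f\ge0$ and $e^{-f}\in L^1(\R^d)$, then for $t\in(0,1]$ we let $X_t$ be a random vector whose law $\pi_t$ has density proportional to $e^{-f/t}$.

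Once $f$ and $x^\star$ are fixed, $T_k:=\nabla^kf(x^\star)$ is the $k$-th differential of $f$ at $x^\star$. It is a symmetric $k$-linear form, whose value at $(v_1,\ldots,v_k)$ is written $T_k\cdot v_1\otimes\cdots\otimes v_k$.

\begin{definition}\label{def:strict}
For $p\ge1$, let $\mathscr A_p(x^\star)$ be the set of $f\in\mathcal C^{2p}(\R^d,\R)$ having a local minimum at $x^\star$. We write $f\in\mathscr A_p^\star(x^\star)$, and call the minimum strict polynomial of order $2p$, if in addition $p$ is the least integer for which the Taylor polynomial $\sum_{k=2}^{2p}\frac1{k!}T_k\cdot h^{\otimes k}$ is positive for all small $h\neq0$.
\end{definition}

A \emph{decomposition} is an orthogonal direct sum $\R^d=E_1\oplus\cdots\oplus E_p$, in which some $E_j$ may be $\{0\}$. The component of $h$ in $E_j$ is denoted by $h^{(j)}$. A matrix $B\in\mathcal O_d(\R)$ is \emph{adapted} if its columns consist of a basis of $E_1$, followed by a basis of $E_2$, and so on.

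\section{Convergence of Gibbs measures}\label{sec:gibbs}

\subsection{Statement of the problem}\label{sec:problem}

Let $f\in\mathscr A_p(x^\star)$, and fix a decomposition and an adapted matrix $B$. We rescale $E_j$ by the factor $t^{1/(2j)}$. That is, we set
\[
D_th:=\sum_{j=1}^pt^{1/(2j)}h^{(j)},\qquad \alpha_n:=\frac1{2j}\ \text{ if } Be_n\in E_j,
\]
so that $D_tBh=B(t^\alpha\ast h)$.

Throughout, $i=(i_1,\ldots,i_p)$ ranges over the tuples of non-negative integers with $2\le|i|\le2p$, where $|i|:=i_1+\cdots+i_p$. We call $i$ \emph{even} if all its entries are even. By the multinomial formula, the Taylor polynomial of Definition \ref{def:strict} is $\sum_iP_i$, where
\[
P_i(h):=\frac{1}{i_1!\cdots i_p!}\,T_{|i|}\cdot (h^{(1)})^{\otimes i_1}\otimes\cdots\otimes(h^{(p)})^{\otimes i_p}.
\]
Each term scales according to its \emph{weight} $w(i)$:
\begin{equation}\label{eq:weight}
P_i(D_th)=t^{w(i)}P_i(h),\qquad w(i):=\frac{i_1}2+\frac{i_2}4+\cdots+\frac{i_p}{2p}.
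\end{equation}
The candidate for the limit is therefore given by
\begin{equation}\label{eq:g}
G:=\sum_{w(i)=1}P_i,\qquad g(h):=G(Bh).
\end{equation}
We look for a decomposition such that
\begin{equation}\label{eq:limit}
\frac1t\big[f(x^\star+B(t^\alpha\ast h))-f(x^\star)\big]\underset{t\to0}{\longrightarrow}g(h)\quad\text{for all }h\in\R^d,
\end{equation}
with $g$ constant in none of its variables. For $p\ge5$, the hypothesis made in \cite{bras} is
\begin{equation}\label{eq:H}
P_i\equiv0\quad\text{for every even $i$ such that }w(i)<1.\tag{H}
\end{equation}
(We leave out the tuple $i=0$, which only concerns the normalization $f(x^\star)=0$.)

\subsection{Main results: rate of convergence of Gibbs measures}

\begin{theorem}[Single well case]\label{thm:single}
Let $f\in\mathscr A_p^\star(0)$ be coercive, with $\argmin(f)=\{0\}$, $f(0)=0$ and $e^{-f}\in L^1(\R^d)$. Let $(E_k)_k$, $B$, $\alpha$ and $g$ be given by Algorithm \ref{algo} below. Assume that $g$ is coercive and, if $p\ge5$, that \eqref{eq:H} holds. Then \eqref{eq:limit} holds, $g$ is constant in none of its variables, $e^{-g}\in L^1(\R^d)$, and
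\[
t^{-\alpha}\ast(B^{-1}X_t)\underset{t\to0}{\longrightarrow}X
\]
in total variation, hence in law, where the density of $X$ is proportional to $e^{-g}$.
\end{theorem}

\begin{algorithm}[Bras]\label{algo}
Let $f\in\mathscr A_p(x^\star)$.
\begin{enumerate}
\item Start from $F_0:=\R^d$ and, for $1\le k\le p-1$, put
\[
F_k:=\{v\in F_{k-1}:\ T_{2k}\cdot v\otimes h^{\otimes 2k-1}=0\ \text{ for all }h\in F_{k-1}\}.
\]
\item Put $E_k:=F_{k-1}\cap F_k^\perp$ for $k<p$ and $E_p:=F_{p-1}$. Thus $F_{k-1}=E_k\oplus\cdots\oplus E_p$ for $1\le k\le p$.
\item Choose any adapted $B$, and define $\alpha$ and $g$ as in Section \ref{sec:problem}.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Multiple well case]\label{thm:multiple}
Let $f$ be coercive, with $\argmin(f)=\{x_1^\star,\ldots,x_m^\star\}$, $\min f=0$ and $e^{-f}\in L^1(\R^d)$. For each $l$, assume that $f\in\mathscr A^\star_{p_l}(x_l^\star)$, and let $B_l$, $\alpha^l$ and $g_l$ be given by Algorithm \ref{algo} at $x_l^\star$. Assume that every $g_l$ is coercive and that \eqref{eq:H} holds at $x_l^\star$ whenever $p_l\ge5$. Put $a:=\min_l|\alpha^l|$ and $J:=\{l:|\alpha^l|=a\}$. Then the numbers $Z_l:=\int_{\R^d}e^{-g_l}$ are finite and
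\[
\pi_t\underset{t\to0}{\longrightarrow}\frac{\sum_{l\in J}Z_l\,\delta_{x_l^\star}}{\sum_{l\in J}Z_l}\quad\text{weakly}.
\]
Furthermore, fix $\delta>0$ such that the balls $\mathcal B(x_l^\star,\delta)$ are disjoint, and let $X_{l,t}$ have the law of $X_t$ given $X_t\in\mathcal B(x_l^\star,\delta)$. Then for every $l\in\{1,\ldots,m\}$, the law of $t^{-\alpha^l}\ast\big(B_l^{-1}(X_{l,t}-x_l^\star)\big)$ converges in total variation to the law with density $e^{-g_l}/Z_l$.
\end{theorem}

\noindent\textbf{Remark:} These are Theorems 4 and 6 of \cite{bras}, where the rescaled vectors are shown to converge in law. We have written out the centering by $x_l^\star$, which is needed in the last assertion.

\section{Expansion of $f$ at a degenerate local minimum}\label{sec:expansion}

\subsection{Expansion of $f$ for any order $p$}

The next statement contains Theorem 7 of \cite{bras}.

\begin{theorem}\label{thm:main}
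Let $p\ge1$ and $f\in\mathscr A_p(x^\star)$.
\begin{enumerate}
\item[(a)] For every decomposition satisfying \eqref{eq:H},
\[
\frac1t\big[f(x^\star+D_th)-f(x^\star)\big]\underset{t\to0}{\longrightarrow}G(h)
\]
uniformly on compact sets. Equivalently, \eqref{eq:limit} holds uniformly on compact sets for every adapted $B$.
\item[(b)] If $p\le4$, the decomposition of Algorithm \ref{algo} satisfies \eqref{eq:H}.
\item[(c)] If $f\in\mathscr A_p^\star(x^\star)$ and the decomposition of Algorithm \ref{algo} satisfies \eqref{eq:H}, then for every adapted $B$ the function $g$ is constant in none of its variables.
\end{enumerate}
On the other hand, for every $p\ge5$ there is a function in $\mathscr A_p^\star(0)$ for which no decomposition satisfies the conclusions of both (a) and (c). For this function the decomposition of Algorithm \ref{algo} violates \eqref{eq:H}.
\end{theorem}

\noindent\textbf{Remark:} Some non-degeneracy requirement such as (c) has to be part of the non-existence statement, because the decomposition with $E_1=\R^d$ always satisfies \eqref{eq:H}.

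\medskip

In the rest of this section we translate so that $x^\star=0$ and $f(0)=0$. Then $\nabla f(0)=0$ and $f\ge0$ near $0$.

\subsection{Proof of the uniform convergence under the hypothesis (H)}\label{sec:a}

\begin{proof}[Proof of (a)]
Taylor's formula reads $f(x)=\sum_iP_i(x)+o(\|x\|^{2p})$, and $\|D_th\|^{2p}\le t\|h\|^{2p}$ for $t\le1$. By \eqref{eq:weight}, uniformly for $h$ in a compact set,
\begin{equation}\label{eq:taylor}
f(D_th)=L_t(h)+t\,G(h)+o(t),\qquad\text{where } L_t(h):=\sum_{w(i)<1}t^{w(i)}P_i(h).
\end{equation}
So it suffices to prove that $L_t(h)=0$ for all $t>0$ and all $h$.

Fix $h$. For $\sigma\in\{-1,1\}^p$, let $h^\sigma:=\sum_j\sigma_jh^{(j)}$, so that $P_i(h^\sigma)=\sigma_1^{i_1}\cdots\sigma_p^{i_p}P_i(h)$. Then $\sum_\sigma L_t(h^\sigma)=0$: the terms with $i$ not even cancel in the sum over $\sigma$, and those with $i$ even vanish by \eqref{eq:H}. Since $f\ge0$ near $0$ and $h$ is one of the $h^\sigma$, we obtain from \eqref{eq:taylor}, as $t\to0$,
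\[
0\le f(D_th)\le\sum_\sigma f(D_th^\sigma)=O(t).
\]
Using \eqref{eq:taylor} once more, $L_t(h)=O(t)$. But $L_t(h)$ is a finite linear combination of powers $t^w$ with $w<1$, so it is zero for all $t>0$.
\end{proof}

\subsection{Proof of the hypothesis (H) for $p\le4$}

For any $p$ and $1\le k<p$, the definition of $F_k$ can be restated as follows:
\begin{equation}\label{eq:polar}
T_{2k}\text{ vanishes when all its arguments are in $F_{k-1}$ and one of them is in $F_k$.}
\end{equation}
Indeed, for $v\in F_k$ and $v_1,\ldots,v_{2k-1}\in F_{k-1}$, the polynomial $s\mapsto T_{2k}\cdot v\otimes(\sum_ns_nv_n)^{\otimes2k-1}$ is zero, and its coefficient of $s_1\cdots s_{2k-1}$ is $(2k-1)!\;T_{2k}\cdot v\otimes v_1\otimes\cdots\otimes v_{2k-1}$.

\begin{proof}[Proof of (b)]
Let $i$ be even, with $|i|=2k$ and $w(i)<1$. Each of the $2k$ arguments of $T_{2k}$ in $P_i$ contributes at least $1/(2p)$ to $w(i)$, so $k<p$. Suppose that $i_j\ne0$ for some $j<k$. Then $i_j\ge2$, so two of the arguments contribute $1/(2j)$ each, and there are $2k-2\ge2j$ others. Hence
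\[
w(i)\ge\frac1j+\frac jp\ge\frac1j+\frac j4\ge1,
\]
a contradiction. All the arguments therefore lie in $E_k\oplus\cdots\oplus E_p=F_{k-1}$. As $w(i)\neq1$, we have $i_k\ne2k$, so one of them lies in $F_k$. By \eqref{eq:polar}, $P_i\equiv0$.
\end{proof}

\subsection{Proof of the non-constant property}

\begin{proof}[Proof of (c)]
Let $v=Be_n$ and let $k$ be such that $v\in E_k$. We must show that $G$ is non-constant on some line with direction $v$.

Suppose that $k<p$. As $v\in F_{k-1}\setminus F_k$, there is $h\in F_{k-1}$ with $T_{2k}\cdot v\otimes h^{\otimes2k-1}\ne0$. By \eqref{eq:polar} this number is unchanged when $h$ is replaced by $h^{(k)}$, so we may take $h\in E_k$. On $E_k$ we have $G(x)=T_{2k}\cdot x^{\otimes2k}/(2k)!$. Hence $s\mapsto G(h+sv)$ has a non-zero derivative at $0$.

Suppose that $k=p$. Then $P_i(v)=0$ unless $i=(0,\ldots,0,i_p)$, and such tuples have weight at most $1$. The value of the Taylor polynomial at $D_tv$ is thus $L_t(v)+tG(v)$, which equals $tG(v)$ by Section \ref{sec:a}. This value is positive for small $t$ by Definition \ref{def:strict}, so $G(v)>0=G(0)$.
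\end{proof}

\subsection{Counter-example for $p\ge5$}

Bras shows that Algorithm \ref{algo} fails for $x^4+x^2y^4+y^{10}$. The following variant rules out all decompositions at once. It is not used in the sequel.

\begin{proof}[Proof of the last assertion of Theorem \ref{thm:main}]
Let $x,y,z$ be the coordinate forms on $\R^3$ and let
\[
f:=x^6+x^2y^6+y^{10}+z^{2p}.
\]
This polynomial of degree $2p$ is positive off $0$, and its Taylor polynomials of lower order vanish on the $z$-axis, so $f\in\mathscr A_p^\star(0)$. Consider a decomposition for which the conclusion of (a) holds. Let $a$ be the largest index such that $x$ is not identically zero on $E_a$, and put $\bar x(h):=x(h^{(a)})$. Define $b,\bar y$ from $y$ and $c,\bar z$ from $z$ in the same way. Then, pointwise,
\[
f\circ D_t=t^{3/a}\big(\bar x^6+o(1)\big)+t^{1/a+3/b}\big(\bar x^2\bar y^6+o(1)\big)+t^{5/b}\big(\bar y^{10}+o(1)\big)+t^{p/c}\big(\bar z^{2p}+o(1)\big).
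\]
Evaluating at a point where $\bar x\bar y\bar z\ne0$ shows that the four exponents are at least $1$. For the first three this means $a\le3$, $(a-1)(b-3)\le3$ and $b\le5$. The middle inequality is strict, since both factors are integers of absolute value at most $2$, and it excludes $(a,b)=(3,5)$. So the second term is $o(t)$, and so is the first or the third.

Hence $G$ is a function of only two of the forms $\bar x,\bar y,\bar z$. These two have a common zero $u\ne0$. As each depends on a single component, they vanish at every $u^{(j)}$. If we choose an adapted $B$ with a column proportional to a non-zero $u^{(j)}$, then $g$ is constant in the corresponding variable, so the conclusion of (c) fails. By (a) and (c), the decomposition of Algorithm \ref{algo} cannot satisfy \eqref{eq:H}.
\end{proof}

\section{Proofs of Theorems \ref{thm:single} and \ref{thm:multiple} using Theorem \ref{thm:main}}\label{sec:proofs}

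In both theorems \eqref{eq:H} holds at every well, by Theorem \ref{thm:main}(b) or by assumption. So Theorem \ref{thm:main}(a) and (c) give the expansion and the non-constant property. It remains to integrate.

\subsection{Single well case}

\begin{proposition}\label{prop:well}
Let $f\in\mathscr A_p(x^\star)$ with $f(x^\star)=0$, and take a decomposition satisfying \eqref{eq:H} for which $g$ is coercive. Let $\delta>0$ be such that $f(x)>0$ for $0<\|x-x^\star\|\le\delta$. Then $e^{-g}\in L^1(\R^d)$ and
\[
u_t(h):=e^{-f(x^\star+B(t^\alpha\ast h))/t}\;\mathbf 1_{\{\|t^\alpha\ast h\|<\delta\}}\underset{t\to0}{\longrightarrow}e^{-g(h)}\quad\text{in }L^1(\R^d).
\]
\end{proposition}

\begin{proof}
Pointwise convergence follows from \eqref{eq:limit}, so we only need an integrable bound. Put $\varphi(y):=f(x^\star+By)$. By \eqref{eq:weight} and \eqref{eq:g},
\begin{equation}\label{eq:hom}
g(t^\alpha\ast h)=t\,g(h)\quad\text{for all }t>0.
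\end{equation}
Letting $t\to\infty$ and using coercivity, we see that $g(h)>0$ for $h\ne0$. Every $y\neq0$ can thus be written $t^\alpha\ast h$ with $t=g(y)$ and $h$ in the compact set $\{g=1\}$. Uniform convergence on this set gives
\[
\frac{\varphi(y)}{g(y)}=\frac{\varphi(t^\alpha\ast h)}t\underset{y\to0}{\longrightarrow}1 .
\]
So $\varphi/g$ extends to a positive continuous function on $\{\|y\|\le\delta\}$, where it has a minimum $c>0$. By \eqref{eq:hom}, $u_t\le e^{-cg}$ for all $t$. Finally, \eqref{eq:hom} also gives $\lambda_d\{g\le n\}=n^{|\alpha|}\lambda_d\{g\le1\}$, whence
\[
\int_{\R^d}e^{-cg}\le\lambda_d\{g\le1\}\sum_{n\ge1}n^{|\alpha|}e^{-c(n-1)}<\infty.\qedhere
\]
\end{proof}

The mass away from the wells is negligible. Indeed, let $f$ be as in Theorem \ref{thm:single} or \ref{thm:multiple}, and let $K$ be a closed set containing no global minimum. Since $f$ is continuous and coercive, $f\ge\eta$ on $K$ for some $\eta>0$. For $t\le1$ we get
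\begin{equation}\label{eq:tail}
\int_Ke^{-f/t}\le e^{-\eta(1/t-1)}\int_{\R^d}e^{-f}=o(t^r)\quad\text{for every }r>0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:single}]
The density of $t^{-\alpha}\ast(B^{-1}X_t)$ is proportional to $U_t(h):=e^{-f(B(t^\alpha\ast h))/t}$. Take $\delta=1$ in Proposition \ref{prop:well}. By a change of variables and \eqref{eq:tail},
\[
\|U_t-u_t\|_{L^1}=t^{-|\alpha|}\int_{\|x\|\ge1}e^{-f(x)/t}\,dx\underset{t\to0}{\longrightarrow}0.
\]
Hence $U_t\to e^{-g}$ in $L^1$, and so $U_t/\int U_t\to e^{-g}/\int e^{-g}$ in $L^1$. This is convergence in total variation.
\end{proof}

\subsection{Multiple well case}

\begin{proof}[Proof of Theorem \ref{thm:multiple}]
As the balls are disjoint, their centers are at least $2\delta$ apart. Proposition \ref{prop:well} therefore applies at each $x_l^\star$, and gives $Z_l<\infty$ and functions $u_{l,t}\to e^{-g_l}$ in $L^1$. The density of $t^{-\alpha^l}\ast\big(B_l^{-1}(X_{l,t}-x_l^\star)\big)$ is $u_{l,t}/\int u_{l,t}$, which proves the second assertion. Moreover,
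\[
t^{-a}\int_{\mathcal B(x_l^\star,\delta)}e^{-f/t}=t^{|\alpha^l|-a}\int_{\R^d}u_{l,t}\underset{t\to0}{\longrightarrow}Z_l\,\mathbf 1_{\{l\in J\}},
\]
while the integral of $e^{-f/t}$ outside the balls is $o(t^a)$ by \eqref{eq:tail}. After normalization,
\[
\pi_t\big(\mathcal B(x_l^\star,\delta)\big)\underset{t\to0}{\longrightarrow}\frac{Z_l\,\mathbf 1_{\{l\in J\}}}{\sum_{l'\in J}Z_{l'}}.
\]
These limits add up to $1$ and $\delta$ can be taken arbitrarily small, so the weak convergence follows.
\end{proof}

\begin{thebibliography}{Mac23}

\bibitem[AH10]{athreya}
Krishna~B. Athreya and Chii-Ruey Hwang.
\newblock Gibbs measures asymptotics.
\newblock {\em Sankhya A}, 72(1):191--207, 2010.

\bibitem[BP21]{braspages}
Pierre Bras and Gilles Pag\`es.
\newblock Convergence of Langevin-simulated annealing algorithms with multiplicative noise.
\newblock arXiv:2109.11669, 2021.

\bibitem[Bra22]{bras}
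Pierre Bras.
\newblock Convergence rates of Gibbs measures with degenerate minimum.
\newblock {\em Bernoulli}, 28(4), 2022.
\newblock Numbering and comparisons refer to the version arXiv:2101.11557.

\bibitem[FP78]{fefferman}
Charles Fefferman and Duong~H. Phong.
\newblock On positivity of pseudo-differential operators.
\newblock {\em Proc. Nat. Acad. Sci. U.S.A.}, 75(10):4673--4674, 1978.

\bibitem[Hwa80]{hwang}
Chii-Ruey Hwang.
\newblock Laplace's method revisited: weak convergence of probability measures.
\newblock {\em Ann. Probab.}, 8(6):1177--1182, 1980.

\bibitem[Iev26]{ievlev}
Pavel Ievlev.
\newblock Laplace asymptotics near stratified minimum sets.
\newblock arXiv:2608.02626, 2026.

\bibitem[Mac23]{macdonald}
Sullivan~F. MacDonald.
\newblock Regularity preserving sum of squares decompositions.
\newblock arXiv:2303.07998, 2023.

\bibitem[Rez78]{reznick}
Bruce Reznick.
\newblock Extremal PSD forms with few terms.
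\newblock {\em Duke Math. J.}, 45(2):363--374, 1978.

\bibitem[Sek15]{sekiguchi}
Yoshiyuki Sekiguchi.
\newblock Notes on optimality conditions using Newton diagrams and sums of squares.
\newblock {\em Serdica Math. J.}, 41:431--456, 2015.

\bibitem[Vas77]{vasilev}
Victor~A. Vasil'ev.
\newblock Asymptotic exponential integrals, Newton's diagram, and the classification of minimal points.
\newblock {\em Funct. Anal. Appl.}, 11(3):163--172, 1977.

\end{thebibliography}
\end{document}
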